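# The Price of Euclidesation for Kernel-$k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-Euclidean distance matrix is commonly prepared for kernel-$k$-means by adding a constant to the squared distances. This keeps the optimal clustering, but it may make every clustering look almost optimal. We ask whether the matrix can instead be made Euclidean while keeping clustering costs up to a factor. We prove that every finite metric has a single positive semidefinite kernel that preserves the cost of every partition within a factor $O(\log^2 k)$, where $k$ is the number of clusters in that partition. The factor does not depend on the number of objects. If only the optimal costs need to be kept, for all $k$ at once, the factor drops to $O(\log\log k)$. Both orders are best possible, and in general no kernel attains both.

## 1 The Problem

Kernel-$k$-means presupposes a Euclidean feature space. A distance matrix $D$ on $m$ objects has one exactly when the matrix

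$$F=-\tfrac12\Big(\mathbf I-\tfrac{\mathbf 1\mathbf 1^T}{m}\Big)D_{sq}\Big(\mathbf I-\tfrac{\mathbf 1\mathbf 1^T}{m}\Big)$$

is positive semidefinite, where $D_{sq}$ holds the squared distances. For the remaining matrices, Kłopotek [1] studies the *euclidesation* that adds $2\sigma$ to all off-diagonal squared distances, with $\sigma\ge-\lambda_{\min}(F)$. He shows that the result is Euclidean and that every partition into $k$ clusters becomes more expensive by $\sigma(m-k)$. The optimum therefore stays in place.

Practical algorithms, however, find only approximate optima, and their guarantees are ratios of costs. The shift does not respect ratios. In the example of Section 6, every partition is within $0.2\%$ of optimal after the shift.

Let us call a map $\Phi$ of the objects into a Euclidean space a **euclidesation** of $D$ if

$$\|\Phi(x)-\Phi(y)\|\ge d(x,y)\quad\text{for all }x,y.$$

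Equivalently, $\Phi$ underestimates the cost of no partition. The shift is a euclidesation. So are the other usual repairs, which replace the negative eigenvalues of $F$ by zeros (clipping) or by their absolute values (flipping). We consider the following questions.

1. For a given $k$, how much must a euclidesation inflate the costs of partitions into $k$ clusters? Does the factor grow with $m$?
2. Can a moderate additive constant buy a smaller factor?
3. The shift serves all $k$ at once. Can one kernel also give the best factor for all $k$?
4. Is the price lower if only the optimal costs matter?

We assume throughout that $D$ is a **metric**, with repeated objects allowed. Some such assumption is needed: for three objects with dissimilarities $1,1,t$, every euclidesation inflates the cost of some partition into two clusters by at least $t^2/4$.

The worst-case factors turn out to be the following.

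| | optimal cost only | cost of every partition |
|---|---|---|
| kernel may depend on $k$ | $\Theta(1)$ | $\Theta(\log^2k)$ |
| one kernel for all $k$ | $\Theta(\log\log k)$ | $\Theta(\log^2k)$ |

The second row is our main contribution. Section 4 answers questions (1) and (2), Section 5 answers question (3), and Section 7 answers question (4).

## 2 The Background

The additive constant goes back to Lingoes [2], and its compatibility with $k$-means to Roth et al. [3]. Other spectral repairs are surveyed in [4]. Random projections preserve the costs of all partitions into $k$ clusters in dimension $O(\log k)$ [5], but they start from data that are already Euclidean.

For general metrics, Bourgain's theorem [6] gives the factor $O(\log^2m)$ for all partitions. The terminal embeddings of Elkin, Filtser and Neiman [7] preserve the distances to $k$ chosen points with distortion $O(\log k)$. Our Theorem 1, for a given $k$, is a simple adaptation of their construction.

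The closest work on question (3) concerns scaling and prioritized embeddings [8, 9, 10]. In the latter, pairs containing the $j$-th point of a given ordering have distortion $O(\log j)$. The Euclidean embeddings constructed there expand no distance and shrink the less important ones. This normalization cannot answer question (3): on a bounded-degree expander, every non-expanding map shrinks even the one-cluster cost by a factor of order $\log^2m$. We need the opposite normalization, and Lemma 2 supplies it with no loss in the order of the distortion.

We use several known ideas. Truncating a Euclidean distance at a fixed radius by a Gaussian kernel appears in [11]; we let the radius vary from point to point. Lemma 3 is Bourgain's argument with sampling restricted to a subset. The tree in Section 7 follows the construction of hierarchical clusterings by Plaxton [12].

For a finite metric $Y$, let $c_2(Y)$ be the least $L$ for which some Euclidean map $f$ satisfies $d(x,y)\le\|f(x)-f(y)\|\le L\,d(x,y)$. Logarithms are binary, and $c,C$ denote positive absolute constants that may change between occurrences. We cite three facts.

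- **(F1)** Every $N$-point metric has $c_2=O(\log N)$ [6]. Bounded-degree expanders on $N$ vertices have diameter $O(\log N)$ and $c_2\ge c\log N$ [13]. For even $N$ they may be taken 3-regular.
- **(F2)** Every weighted tree on $N$ vertices has $c_2\le C\sqrt{\log\log(N+3)}$ [14].
- **(F3)** The complete binary tree of height $n$ has $c_2\ge c\sqrt{\log n}$ [15].

## 3 Kernel-$k$-means

Let $X$ be the set of objects and $P$ a partition of $X$ into $|P|$ nonempty clusters. With the kernel $F$, the kernel-$k$-means cost of $P$ is

$$J_D(P)=\sum_{U\in P}\frac1{|U|}\sum_{\{x,y\}\subseteq U}d(x,y)^2 .$$

We write $J_\Phi(P)$ for the same expression with the distances $\|\Phi(x)-\Phi(y)\|$. It equals the usual sum of squared distances to the cluster centroids. The minima over partitions with $|P|=k$ are denoted $\mathrm{OPT}_k(D)$ and $\mathrm{OPT}_k(\Phi)$.

Let $M_k$ be the minimum of $\sum_xd(x,S)^2$ over sets $S\subseteq X$ with $1\le|S|\le k$. A minimizer is a set of *optimal $k$-medoids*. For $k\ge m$ we take $S=X$.

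Choose a uniformly random object in each cluster of $P$. The expected sum of squared distances to the chosen objects is $2J_D(P)$. Hence

$$M_k\le 2J_D(P)\quad\text{whenever }|P|\le k. \tag{1}$$

We will also use that, for any function $\rho$ on $X$,

$$\sum_{U\in P}\frac1{|U|}\sum_{\{x,y\}\subseteq U}\big(\rho(x)^2+\rho(y)^2\big)\le\sum_x\rho(x)^2. \tag{2}$$

By the triangle inequality and the same count, the cost of one cluster $U$ is at most $2\sum_{x\in U}d(x,z)^2$, for any $z\in X$.

## 4 Euclidesation for a given number of clusters

When $k$ is known, only $k$ of the objects need a careful embedding.

**Theorem 1.** *Let $S$ be a set of optimal $k$-medoids. There is a euclidesation $\Phi$ such that $\mathrm{OPT}_k(\Phi)\le6\,\mathrm{OPT}_k(D)$ and*

$$J_\Phi(P)\le33\,c_2(S)^2J_D(P)\quad\text{whenever }|P|\le k.$$

*Proof.* Let $f$ attain $L=c_2(S)$. Let $\pi(x)$ be a medoid nearest to $x$, and put $\rho(x)=d(x,S)$. With orthonormal vectors $e_x$, define

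$$\Phi(x)=\sqrt3\,\big(f(\pi(x)),\ \rho(x)e_x\big).$$

For $x\ne y$ we have

$$\|\Phi(x)-\Phi(y)\|^2\ge\big(d(\pi(x),\pi(y))+\rho(x)+\rho(y)\big)^2\ge d(x,y)^2.$$

Since $d(\pi(x),\pi(y))\le d(x,y)+\rho(x)+\rho(y)$, we also have

$$\|\Phi(x)-\Phi(y)\|^2\le9L^2d(x,y)^2+12L^2\big(\rho(x)^2+\rho(y)^2\big).$$

Now (1) and (2) give the factor $9L^2+24L^2$.

Finally, the centers $\sqrt3\,(f(s),0)$, $s\in S$, have total cost at most $3M_k\le6\,\mathrm{OPT}_k(D)$. ∎

The converse holds even if an additive constant is permitted.

**Theorem 2.** *Let $Y$ be a metric on $k\ge3$ points with all distances between distinct points at least $1$. Let $X$ consist of $n\ge2$ copies of each point. Suppose a Euclidean map $\Phi$ and numbers $\alpha,A$ satisfy*

$$J_D(P)\le J_\Phi(P)-A\le\alpha J_D(P)\quad\text{whenever }|P|=k.$$

*Then $c_2(Y)^2\le\alpha+12A/(kn^2)$.*

*Proof.* The partition into groups of copies has $J_D=0$, so its $\Phi$-cost is $A$. Let $\mu_a$ be the centroid of the image of group $a$.

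Fix $a\neq b$. One of the other groups has $\Phi$-cost at most $A/(k-2)$. Split off its point nearest to its centroid as a singleton. This lowers the $\Phi$-cost by some $\delta$ with

$$0\le\delta\le\frac{A}{(k-2)(n-1)}\le\frac{6A}{kn}.$$

Then merge groups $a$ and $b$. The resulting partition has $k$ clusters, with

$$J_D=\tfrac n2\,d(a,b)^2,\qquad J_\Phi-A=\tfrac n2\|\mu_a-\mu_b\|^2-\delta.$$

Since $d(a,b)\ge1$, it follows that

$$d(a,b)^2\le\|\mu_a-\mu_b\|^2\le\Big(\alpha+\frac{12A}{kn^2}\Big)d(a,b)^2.\qquad∎$$

With $A=0$, these two theorems and (F1) answer question (1): the worst-case factor is $\Theta(\log^2k)$. By (F2) and (F3), it is $\Theta(\log\log k)$ for data taken from trees with $O(k)$ vertices; the upper bound holds for all trees, since $k$ points span a subtree with fewer than $k$ branching vertices.

For question (2), let $Y$ be an expander, and recall that $m=kn$. If $\alpha\le c_2(Y)^2/2$, then

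$$A\ge c\,\frac{m^2}{k}\log^2k\ge c\,\frac mk\max_PJ_D(P).$$

The shift achieves $\alpha=1$ with $A=\sigma(m-k)=O(m^2\log^2k)$, for the least admissible $\sigma$. So for fixed $k$, any factor below $c\log^2k$ requires an additive constant of the same order in $m$ as the full shift.

## 5 One kernel for all numbers of clusters

**Theorem 3.** *Every finite metric has a euclidesation $\Phi$ such that, for every partition $P$,*

$$J_D(P)\le J_\Phi(P)\le C\log^2(|P|+1)\,J_D(P).$$

Adding up the kernels of Theorem 1 does not work. A kernel built for large $k$ inflates coarse partitions too much, and a kernel built for small $k$ pulls close objects apart. Instead we give each embedding a radius that varies from object to object. The following kernel makes this possible.

**Lemma 1.** *For vectors $u,v$ in a Euclidean space and $a,b\ge0$, put*

$$\kappa\big((u,a),(v,b)\big)=\frac{2a^2b^2}{a^2+b^2+\|u-v\|^2},$$

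*with value $0$ if $ab=0$. This kernel is positive semidefinite. With $r=\|u-v\|$, the squared distance $\Delta$ between $(u,a)$ and $(v,b)$ in its feature space satisfies*

$$\tfrac12\min\{a^2+b^2,\ r^2\}\le\Delta\le\min\{a^2+b^2,\ r^2+2(a-b)^2\}.$$

*Proof.* The kernel equals

$$2\int_0^\infty\big(a^2e^{-ta^2}\big)\big(b^2e^{-tb^2}\big)e^{-t\|u-v\|^2}dt,$$

and Gaussian kernels are positive semidefinite [16]. Its diagonal value is $a^2$. The case $a=b=0$ is trivial, and otherwise

$$\Delta=a^2+b^2-\frac{4a^2b^2}{a^2+b^2+r^2}=\frac{(a^2-b^2)^2+(a^2+b^2)r^2}{a^2+b^2+r^2}.$$

The first expression gives $\Delta\le a^2+b^2$. The second gives the other two bounds, because $0\le(a^2-b^2)^2\le2(a-b)^2(a^2+b^2)$. ∎

**Lemma 2.** *Let $S_0\subseteq S_1\subseteq\dots\subseteq S_n=X$ with $|S_0|=1$, and put $\rho_i(x)=d(x,S_i)$. For $1\le i\le n$, let $f_i$ be an $L2^i$-Lipschitz Euclidean map on $X$ such that*

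$$\|f_i(x)-f_i(y)\|\ge d(x,y)\quad\text{whenever }\rho_i(x),\rho_i(y)\le d(x,y)/8. \tag{3}$$

*Then there is a euclidesation $\Phi$ such that, for all $i,x,y$,*

$$\|\Phi(x)-\Phi(y)\|^2\le171\Big((L^2+18)\,4^i\,d(x,y)^2+\rho_i(x)^2+\rho_i(y)^2\Big). \tag{4}$$

*Proof.* For $1\le j\le n$, define radii $a_j(x)\ge0$ by

$$a_j(x)^2=(1+4^{-j})\rho_{j-1}(x)^2-\rho_j(x)^2.$$

The functions $\rho_j$ decrease to $\rho_n=0$. Therefore $a_j\ge2^{-j}\rho_{j-1}$, and telescoping gives

$$\rho_i^2\le\sum_{j>i}a_j^2\le\tfrac43\rho_i^2. \tag{5}$$

Each $\rho_j$ is 1-Lipschitz, so

$$|a_j(x)^2-a_j(y)^2|\le3\,d(x,y)\big(\rho_{j-1}(x)+\rho_{j-1}(y)\big)\le3\cdot2^j\,d(x,y)\big(a_j(x)+a_j(y)\big).$$

Thus $a_j$ is $3\cdot2^j$-Lipschitz. This is the purpose of the term $4^{-j}$ in its definition.

Let $\Phi$ be a feature map of the positive semidefinite matrix

$$K_{xy}=128\sum_{j=1}^n\kappa\big((f_j(x),a_j(x)),(f_j(y),a_j(y))\big).$$

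Fix $x,y$ and put $d=d(x,y)$. Then $\|\Phi(x)-\Phi(y)\|^2=128\sum_j\Delta_j$, with $\Delta_j$ as in Lemma 1.

*Upper bound.* For $j\le i$, Lemma 1 gives $\Delta_j\le(L^2+18)4^jd^2$. For $j>i$, it gives $\Delta_j\le a_j(x)^2+a_j(y)^2$. Summing and using (5) yields (4), since $128\cdot\frac43<171$.

*Lower bound.* Let $d>0$, and let $i$ be the last index with $\max\{\rho_i(x),\rho_i(y)\}>d/8$. Index $0$ qualifies because $S_0$ is a single point, and index $n$ does not. Condition (3) applies to every $j>i$. Hence, by Lemma 1 and (5),

$$\sum_{j>i}\Delta_j\ge\frac12\sum_{j>i}\min\{a_j(x)^2+a_j(y)^2,\ d^2\}\ge\frac12\min\{\rho_i(x)^2+\rho_i(y)^2,\ d^2\}\ge\frac{d^2}{128}.\qquad∎$$

**Lemma 3.** *Let $\emptyset\ne S\subseteq X$ and $q=\lfloor\log|S|\rfloor+1$. There is a $32q$-Lipschitz Euclidean map $f$ on $X$ such that $\|f(x)-f(y)\|\ge d(x,y)$ whenever $d(x,S),d(y,S)\le d(x,y)/8$.*

*Proof.* Choose $t$ uniformly from $\{1,\dots,q\}$. Form a random set $Z$ by including each point of $S$ independently with probability $2^{-t}$. Let $f(x)$ be the random variable $32q\,d(x,Z)$, regarded as a vector in $L_2$, with the convention $d(x,\emptyset)=0$. This map is $32q$-Lipschitz.

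Take $x,y$ as in the statement, with $d=d(x,y)>0$. For closed balls,

$$|d(x,Z)-d(y,Z)|=\int_0^\infty\mathbf 1\big[Z\text{ meets exactly one of }B(x,r),\,B(y,r)\big]\,dr.$$

For $d/8\le r<d/2$, the sets $B(x,r)\cap S$ and $B(y,r)\cap S$ are disjoint and nonempty. With probability $1/q$, the value of $t$ is such that the larger set has size in $[2^{t-1},2^t)$. Given this $t$, the set $Z$ meets the larger set with probability at least $1-e^{-1/2}>1/3$. Independently, it misses the other set with probability at least $(1-2^{-t})^{2^t}\ge1/4$. Therefore

$$\mathbb E\,|d(x,Z)-d(y,Z)|\ge\frac{3d}{8}\cdot\frac1{12q}=\frac d{32q}.$$

The claim follows because the $L_2$ norm dominates the $L_1$ norm. ∎

*Proof of Theorem 3.* Put $k_i=2^{2^i}$. Let $S_0$ consist of any one object. For $i\ge1$, obtain $S_i$ by adding a set of optimal $k_i$-medoids to $S_{i-1}$. Stop at the first $n\ge1$ with $k_n\ge m$, so that $S_n=X$.

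We have $|S_i|\le2k_i$, so Lemma 3 applies to $S_i$ with $q\le2^i+2\le2^{i+1}$. The assumptions of Lemma 2 thus hold with $L=64$. Let $\Phi$ be the resulting euclidesation.

Given a partition $P$, take the least $i\ge1$ with $k_i\ge|P|$. Then $2^i\le2\log(|P|+1)$. By (1),

$$\sum_x\rho_i(x)^2\le M_{k_i}\le2J_D(P).$$

Summing (4) within the clusters and using (2) gives $J_\Phi(P)\le C4^iJ_D(P)$. ∎

Such a kernel can be computed in polynomial time. The proof works with medoids that are optimal up to a constant factor, and local search finds these [17]. Inequalities (4) and the euclidesation condition are linear in the entries of $K$, so a semidefinite program finds a suitable matrix.

The kernel also does not depend on any side constraints, such as prescribed cluster sizes or cannot-link pairs. Within any family of partitions into $k$ clusters, a $\lambda$-approximate solution for $\Phi$ is a $C\lambda\log^2(k+1)$-approximate solution for $D$.

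## 6 A numerical example

Take the corners of a rectangle with sides $1$ and $\varepsilon\le1$, under the city-block distance:

$$D=\begin{pmatrix}0&\varepsilon&1&1+\varepsilon\\ \varepsilon&0&1+\varepsilon&1\\1&1+\varepsilon&0&\varepsilon\\1+\varepsilon&1&\varepsilon&0\end{pmatrix}.$$

The vectors $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$ are eigenvectors of $F$, with eigenvalues $1+\varepsilon$, $\varepsilon+\varepsilon^2$ and $-\varepsilon$. For $k=3$, the optimal cost is half the smallest squared distance.

| euclidesation | smallest squared distance | inflation of $\mathrm{OPT}_3$ at $\varepsilon=0.01$ |
|---|---|---|
| least shift | $\varepsilon^2+2\varepsilon$ | 201 |
| clipping | $\varepsilon^2+\varepsilon$ | 101 |
| flipping | $\varepsilon^2+2\varepsilon$ | 201 |
| Euclidean rectangle with sides $\sqrt2$, $\sqrt2\,\varepsilon$ | $2\varepsilon^2$ | 2 |

As $\varepsilon\to0$, all three spectral repairs lose an unbounded factor, already on four objects.

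Now let $\varepsilon=1$ and $k=4$, and repeat each corner 1000 times. Grouping the copies costs $0$. Mixing the four corners equally in each cluster costs $3000$, the same as not clustering at all.

The least shift is $\sigma=1000$, and it turns these costs into $3\,996\,000$ and $3\,999\,000$. No partition into four clusters has original cost above $2(m-k)=7992$. So after the shift, all of them are within $0.2\%$ of optimal. The Euclidean rectangle still preserves every cost within a factor $2$.

## 7 The optimal cost under euclidesation

Suppose a euclidesation satisfies $\mathrm{OPT}_k(\Phi)\le\beta\,\mathrm{OPT}_k(D)$. Then every $\lambda$-approximate clustering for $\Phi$ is $\lambda\beta$-approximate for $D$. For unconstrained clustering this is all one needs. Theorem 1 gives $\beta=6$ for one value of $k$. We now ask for all values at once.

**Theorem 4.** *Every finite metric has a euclidesation $\Phi$ such that, for all $k$,*

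$$\mathrm{OPT}_k(\Phi)\le C\log\log(k+3)\,\mathrm{OPT}_k(D).$$

*Proof.* We build a tree of medoids and apply Lemma 2 to it.

*The tree.* Put $k_0=1$. While $M_{k_l}>0$, let $k_{l+1}$ be the least $k$ with $M_k\le M_{k_l}/16$. This strictly increasing sequence ends at an index $p$ with $M_{k_p}=0$. Let $A_l$ be a set of optimal $k_l$-medoids.

The layers of the tree are disjoint copies of $A_0,\dots,A_p$. Join each vertex of $A_{l+1}$ to a nearest vertex of $A_l$, by an edge whose length is their distance. Identify each object with a vertex of $A_p$ at distance zero from it. By the triangle inequality, tree distances dominate $d$.

Let $\pi_l(x)$ be the ancestor of the object $x$ in layer $l$, and let $h_l(x)$ be the tree distance to it. Then $h_p=0$, and

$$h_l(x)=h_{l+1}(x)+d(\pi_{l+1}(x),A_l)\le2h_{l+1}(x)+d(x,A_l).$$

Taking Euclidean norms over $x\in X$ and iterating gives

$$\Big(\sum_xh_l(x)^2\Big)^{1/2}\le\sum_{t\ge0}2^t4^{-t}\sqrt{M_{k_l}}=2\sqrt{M_{k_l}}. \tag{6}$$

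*The embedding.* We apply Lemma 2 to the vertex set of the tree, with the tree distance. Put $N_i=2^{2^{4^i}}$. Let $S_0$ be the root. For $i\ge1$, let $S_i$ be the union of the layers with $k_l\le N_i$, continuing until $N_i\ge m$. Each $S_i$ is a subtree with at most $N_i^2$ vertices. By (F2), it has a non-contracting Euclidean embedding $g_i$ with Lipschitz constant at most $C2^i$.

Send each vertex to its lowest ancestor in $S_i$, which may be the vertex itself. This map is 1-Lipschitz and moves each vertex by its distance to $S_i$. Composing it with $\frac43g_i$ therefore gives a map $f_i$ satisfying (3). Lemma 2 now provides $\Phi$, with $L$ an absolute constant. Restricted to the objects, $\Phi$ is a euclidesation of $D$.

*The cost.* Given $k$, take the largest $l$ with $k_l\le k$. By construction, $M_{k_l}\le16M_k$. Take the least $i\ge1$ with $N_i\ge k$. Then $4^i\le C\log\log(k+3)$, and $\pi_l(x)\in S_i$ for every $x$. Thus (4) gives

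$$\|\Phi(x)-\Phi(\pi_l(x))\|^2\le C4^ih_l(x)^2.$$

Use the at most $k$ points of $\Phi(A_l)$ as centers. By (6) and (1),

$$\mathrm{OPT}_k(\Phi)\le C4^i\cdot64M_k\le128\,C4^i\,\mathrm{OPT}_k(D).\qquad∎$$

The factor $\log\log k$ cannot be removed. Nor can it be combined with the guarantee of Theorem 3, or even with a much weaker one.

**Theorem 5.** *Call a euclidesation $(\beta,N)$-good if $\mathrm{OPT}_k(\Phi)\le\beta\,\mathrm{OPT}_k(D)$ for all $k\le N$.*

1. *For infinitely many $N$, there is a metric for which every $(\beta,N)$-good euclidesation has $\beta\ge c\log\log N$.*
2. *For infinitely many $N$, there is a metric with the following property. If a $(\beta,N)$-good euclidesation also satisfies $J_\Phi(P)\le\frac N3J_D(P)$ whenever $|P|\le N$, then $\beta\ge c\log^2N$.*

Both parts use rapidly decreasing multiplicities, so that each value of $k$ tests one point.

**Lemma 4.** *Take a connected graph with ordered vertices $v_1,\dots,v_N$ and its path metric. Let $X$ contain $w_i=(36N^2)^{N-i}$ copies of $v_i$. Let $\Phi$ be $(\beta,N)$-good, with $1\le\beta\le N^2$.*

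*(a) All copies of a vertex have the same image.*

*(b) If $v$ has an earlier neighbour, then some earlier vertex $v'$ satisfies*
$$d(v,v')\le\|\Phi(v)-\Phi(v')\|\le3\sqrt\beta.$$

*(c) If also $J_\Phi(P)\le\alpha J_D(P)$ whenever $|P|\le N$, then adjacent vertices have images at distance at most $3\sqrt\alpha$.*

*Proof.* Since $\mathrm{OPT}_N(D)=0$, the map $\Phi$ takes at most $N$ values. Copies of different vertices have different images, and (a) follows.

Let $v_{j+1}$ have an earlier neighbour $v_i$. Form a partition $P$ with one cluster for the copies of each of $v_1,\dots,v_j$, and add all remaining objects to the cluster of $v_i$. By the remark after (2),

$$J_D(P)\le2\Big(w_{j+1}+N^2\sum_{t>j+1}w_t\Big)\le4w_{j+1}.$$

So there are $j$ centers in the feature space with total cost at most $4\beta w_{j+1}$. Each of $\Phi(v_1),\dots,\Phi(v_j)$ lies within $\sqrt{4\beta/(36N^2)}\le1/3$ of a center. These points are at least $1$ apart, so every center lies within $1/3$ of one of them. The point $\Phi(v_{j+1})$ lies within $2\sqrt\beta$ of a center. This proves (b).

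For (c), the same partition gives

$$\tfrac12w_{j+1}\|\Phi(v_i)-\Phi(v_{j+1})\|^2\le J_\Phi(P)\le4\alpha w_{j+1}.\qquad∎$$

*Proof of Theorem 5.* We use the data sets of Lemma 4. Necessarily $\beta\ge1$, and we may assume $\beta\le N^2$. Put $b=\lceil3\sqrt\beta\rceil$. For each vertex $v$ covered by Lemma 4(b), fix one such $v'$ and call $v\to v'$ a *jump*. A jump has length at most $b$, both in the graph and in the feature space.

*Part 1.* Take the complete $(n+1)$-ary tree of height $n\ge2$, and subdivide each edge into $s=2n^2$ unit edges. Order all vertices by increasing depth. Their number $N$ satisfies $\log\log N=O(\log n)$. We may assume $b\le n$, since otherwise the claim is immediate.

Working upwards, we assign to each original vertex $u$ a marker $u^*$. It will be $u$ or an ancestor of $u$ at distance less than $b$. For a leaf, put $u^*=u$.

Let $u$ be an internal original vertex. From the marker of each of its $n+1$ original children, follow jumps until the depth is at most that of $u$.

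- While the current vertex is more than $b$ below $u$, each jump climbs its own subdivided edge. This takes at most $s$ jumps.
- After that, and until it stops, the sequence stays among the $(n+1)b\le s$ vertices at distance $1,\dots,b$ below $u$. It never repeats a vertex, because jumps lead to earlier vertices.

The sequence therefore stops after at most $2s$ jumps, at $u$ or at one of its $b-1$ nearest ancestors. Since $b<n+1$, two children lead to the same endpoint. Select these two children, and let $u^*$ be that endpoint.

Starting from the root, the selected children form a complete binary tree of height $n$. Consider the map $u\mapsto\Phi(u^*)$ on this tree. Adjacent vertices have images at distance at most $2sb$. Vertices at distance $t\ge1$ have images at distance at least $st-2b\ge st/2$. So the binary tree has $c_2\le4b$, and (F3) gives

$$\beta\ge c\log n\ge c\log\log N.$$

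*Part 2.* Take a 3-regular expander on $n$ vertices, and subdivide each edge into $2n$ unit edges. The new graph has $N=3n^2-n/2$ vertices. Let $t(v)\in\{0,\dots,n\}$ be the distance from $v$ to the nearest original vertex, and order the vertices by decreasing $t$. We may assume $b\le n/4$. Since $N/3\le n^2$, Lemma 4(c) shows that the ends of each unit edge have images at distance at most $3n$.

Consider the path from an original vertex to the midpoint of an incident edge. A jump from a vertex of this path with $b<t<n-b$ stays on the path and increases $t$. So at most $n$ jumps lead from $t=b+1$ to a vertex with $t\ge n-b$. The two remaining pieces of the path contain at most $2b+1\le3b$ unit edges together. The ends of the path thus have images at distance at most $nb+9nb=10nb$.

Consequently, adjacent vertices of the expander have images at distance at most $20nb$. Vertices at distance $r$ in the expander have images at distance at least $2nr$. The expander therefore has $c_2\le10b$, and (F1) gives $\beta\ge c\log^2N$. ∎

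## 8 Concluding remarks

The constant shift preserves differences of clustering costs exactly, and gives no control of their ratios. For metric data, ratios can be controlled at a price that depends only on the number of clusters. One kernel preserves all costs within $O(\log^2k)$, and another preserves all optimal costs within $O(\log\log k)$. Theorems 2 and 5 show that neither order can be improved, and that one kernel cannot always achieve both. Unlike the shift, these kernels need not keep the exact minimizer. We have not tried to optimize the absolute constants.
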